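# Strict convexity and the existence of convergent methods for common zeros of accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero of one $m$-accretive operator on a uniformly smooth Banach space can be approximated from its resolvents whenever it exists. We show that this is false for two operators. Every infinite-dimensional Hilbert space has a uniformly smooth $C^\infty$ norm, arbitrarily close to the original one, for which every method based on resolvent evaluations fails on some pair of $m$-accretive operators with a unique common zero. Even weak convergence fails. For $X$ separable and reflexive, a convergent method for finite families of $m$-accretive operators on $L^2(0,1;X)$ exists if and only if $X$ is strictly convex. We also give a strongly convergent method under a condition on asymptotic centers. It needs no strict convexity in separable reflexive spaces with Opial's property or, for $m$-accretive operators, in separable $L^1$ spaces.

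**MSC:** 47H06; 47H09; 47J25; 46B20; 03E15

**Keywords:** accretive operator; common zero; strict convexity; sunny nonexpansive retraction; asymptotic center

## 1 Introduction

Throughout, $E$ is a real Banach space with normalized duality mapping $J$. An operator $A:E\to2^E$ is accretive if, whenever $u\in Ax$ and $v\in Ay$, some $j\in J(x-y)$ satisfies $\langle u-v,j\rangle\ge0$. Its resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are nonexpansive, and we write $J^A=J_1^A$. The operator is $m$-accretive if they are defined on all of $E$.

Let $C\subset E$ be nonempty, closed and convex. We call accretive operators $A_1,\dots,A_N$ an *admissible family on $C$* if

$$\overline{D(A_i)}\subset C\subset\bigcap_{r>0}R(I+rA_i)\quad(1\le i\le N),\qquad S:=\bigcap_{i=1}^NA_i^{-1}0\ne\emptyset. \tag{1.1}$$

The common zero problem asks for a sequence converging to a point of $S$. For $C=E$, the admissible families are the families of $m$-accretive operators with a common zero.

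For $N=1$, the proximal point algorithm converges weakly in Hilbert space [2], although not always strongly [3]. Reich [4] proved that, if $E$ is uniformly smooth and $A$ is $m$-accretive with a zero, then $J_r^Au$ converges strongly to a zero as $r\to\infty$. His theorem does not require strict convexity.

For several operators, Zegeye and Shahzad [5] applied Halpern's iteration to

$$S_N=a_0I+a_1J^{A_1}+\dots+a_NJ^{A_N},\qquad a_i>0,\quad\sum_i a_i=1.$$

Tuyen [6] obtained a viscosity version in strictly convex reflexive spaces with a weakly continuous duality mapping. Kim and Tuyen then proved the following.

**Theorem 1.1** [1] *Suppose that $E$ is reflexive and strictly convex, that its norm is uniformly Gâteaux differentiable, and that $C$ has the fixed point property for nonexpansive mappings. Let $\phi$ be a Meir-Keeler contraction of $C$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then, for every admissible family and every $z_0\in C$, the sequence*
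$$z_{n+1}=S_N\big(\alpha_n\phi z_n+(1-\alpha_n)z_n\big)$$
*converges strongly to a point of $S$.*

According to the recent preprint [8], reflexivity already gives the fixed point property on bounded closed convex sets. Strict convexity enters through the identity $F(S_N)=S$, where $F$ denotes the fixed point set. This identity goes back to Bruck [7], and [1, Remark 3.8] notes that strict convexity is unnecessary when $N=1$. Results for several mappings without strict convexity typically assume that the mappings commute [9], or postulate such an identity [10].

In this paper we ask whether, without strict convexity, *any* method can find a common zero. Methods may be adaptive, nonlinear and even noncomputable; the definition is in Section 2. We prove the following.

1. In a uniformly smooth space arbitrarily close to $\ell_2$, every method fails on some pair of $m$-accretive operators with a unique common zero (Corollary 3.4). This space has all the properties in Theorem 1.1 except strict convexity.
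2. For $X$ separable and reflexive and $1<p<\infty$, the problem is solvable on every closed convex subset of $L^p(0,1;X)$ if and only if $X$ is strictly convex. For $p=2$ the same criterion holds for the whole space (Theorem 3.9).
3. The problem is solvable on every separable $C$ whose asymptotic centers are Chebyshev sets (Theorem 3.7). Hence, for separable spaces and with a different method, strict convexity can be removed from the setting of [6]. The theorem also covers $m$-accretive operators on separable $L^1$ spaces.

Counterexamples such as [3] concern one particular iteration, whereas ours concern all methods. They start from the classical fact that, in a plane which is not strictly convex, a Lipschitz graph can be the fixed point set of a nonexpansive mapping (see [11]). They also use the known difficulty of selecting a point from a closed subset of $\mathbb N^{\mathbb N}$ (see [12]). The closest work known to us is that of Neumann [13], who compared fixed point problems in uniformly convex spaces with such selection problems. Our positive result combines the cuts of the shrinking projection method [14], Edelstein's asymptotic centers [15], and Gold's identification by enumeration [16].

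## 2 Preliminaries

A *method* on $C$ for $N$ operators works as follows. At step $n$ it chooses a query
$$(i,r,x)\in\{1,\dots,N\}\times(0,\infty)\times C,$$
receives the answer $J_r^{A_i}x$, and outputs a point $x_n\in E$. Queries and outputs are arbitrary functions of the answers received so far. These functions may depend on $E$ and $C$ in any way. An iteration that makes finitely many queries between outputs is put in this form by repeating outputs.

We say that the common zero problem is *solvable on $C$* if, for each $N$, there is a method whose outputs converge strongly to a point of $S$ for every admissible family. By (1.1), $J^{A_i}$ maps $C$ into $C$, and its fixed point set is $A_i^{-1}0$.

The space $E$ has *Opial's property* if $x_n\rightharpoonup x$ and $y\ne x$ imply $\liminf\|x_n-x\|<\liminf\|x_n-y\|$. Examples are finite-dimensional spaces, their $\ell_p$-sums for $1<p<\infty$, and spaces with a weakly sequentially continuous duality mapping [17].

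A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the argument lies in $C$.

**Lemma 2.1** *Let $Q$ be a sunny nonexpansive retraction of $C$, and let $A=I-Q$ with domain $C$. Then $A$ is Lipschitz and accretive, satisfies the inclusions in* (1.1), *and has $A^{-1}0=F(Q)$. Moreover,*
$$J_r^Ax=\frac{x+rQx}{1+r}\qquad(x\in C,\ r>0).$$

*Proof* For $j\in J(x-y)$,
$$\langle Ax-Ay,j\rangle\ge\|x-y\|^2-\|Qx-Qy\|\,\|x-y\|\ge0.$$
The point $u=(x+rQx)/(1+r)$ lies in $C$ and satisfies $Qu=Qx$, so $u+rAu=x$. The other assertions are immediate. □

We use three classical facts from [18, Theorems 13.7, 15.1 and 22.4].

- **(D1)** Every Borel subset of a Polish space is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$.
- **(D2)** A continuous injection between Polish spaces has Borel range.
- **(D3)** For no countable ordinal $\xi$ does the class $\boldsymbol\Sigma^0_\xi$ contain all Borel subsets of $\Delta=\{0,1\}^{\mathbb N}$.

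Let $\mathcal N=\{-1,1\}\times\mathbb N^{\mathbb N}$, with elements $\alpha=(\alpha_0,\alpha_1,\dots)$. Let $W$ be the countable set of *words* $s=(s_0,\dots,s_m)$, where $m\ge0$, $s_0=\pm1$, and $s_k\in\mathbb N$ for $k\ge1$. Write $s\prec\alpha$ if $s$ is an initial segment of $\alpha$. Let $\mathcal P$ be the set of all subsets of $W$, with the compact topology of $\{0,1\}^W$. For $a\in\mathcal P$, regarded as a list of forbidden words, put
$$[a]=\{\alpha\in\mathcal N:\text{ no }s\in a\text{ satisfies }s\prec\alpha\}.$$

The next lemma is a form of a known inseparability principle (cf. [19]). We include its proof.

**Lemma 2.2** *Let $\mathcal B\subset\mathcal P$ be a Borel set.*

(i) *There is $a\in\mathcal P$ such that $[a]$ is a singleton $\{\alpha\}$, with $\alpha_0=-1$ if $a\in\mathcal B$ and $\alpha_0=1$ if $a\notin\mathcal B$.*

(ii) *If $[a]\neq\emptyset$ for all $a\in\mathcal B$, then $[a]$ is a singleton for some $a\notin\mathcal B$.*

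*Proof* Let $B\subset\Delta$ be Borel and let $\sigma=\pm1$. By (D1) there are a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $h:Z\to B$. For $t\in\Delta$, let $a_{B,\sigma}(t)$ consist of the words $(\sigma,s_1,\dots,s_m)$ for which there is no $\beta\in Z$ such that $\beta$ begins with $(s_1,\dots,s_m)$ and $h(\beta)$ begins with $(t_1,\dots,t_m)$.

Membership of a given word depends on finitely many coordinates of $t$. Hence $a_{B,\sigma}:\Delta\to\mathcal P$ is continuous. Since $Z$ is closed and $h$ is continuous, $(\sigma,\beta)$ has no initial segment in $a_{B,\sigma}(t)$ exactly when $\beta\in Z$ and $h(\beta)=t$. There is one such $\beta$ if $t\in B$, and none otherwise.

If (i) fails, put $a(t)=a_{B,1}(t)\cup a_{\Delta\setminus B,-1}(t)$. Then $[a(t)]$ is a singleton, and its initial sign is $1$ exactly when $t\in B$. Thus $B=\{t:a(t)\in\mathcal B\}$.

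If (ii) fails, put $a(t)=a_{B,1}(t)\cup\{(-1)\}$. Then $[a(t)]$ is a singleton for $t\in B$ and is empty otherwise. Again $B=\{t:a(t)\in\mathcal B\}$.

In either case every Borel subset of $\Delta$ is a continuous preimage of the single Borel set $\mathcal B$. This contradicts (D3). □

## 3 Main results

We first isolate the structure that rules out all methods.

**Definition 3.1** Let $0<\theta<1$. A *coding family of level $\theta$* on $C$ consists of sunny nonexpansive retractions $Q$ and $Q_a$ ($a\in\mathcal P$) of $C$, a continuous injection $\pi:\mathcal N\to C$, and a functional $\ell\in E^*$ with $\|\ell\|\le1$, such that:

- **(F1)** $F(Q)\cap F(Q_a)=\pi([a])$ for all $a$;
- **(F2)** $\|\pi(\alpha)\|\le1$ and $\ell(\pi(\alpha))=\theta\alpha_0$ for all $\alpha$;
- **(F3)** for each $x\in C$, the map $a\mapsto Q_ax$ is continuous and has countable range.

We put $A=I-Q$ and $B_a=I-Q_a$. If $[a]=\{\alpha\}$, Lemma 2.1 shows that $(A,B_a)$ is admissible, with unique common zero $x_a^*=\pi(\alpha)$. We denote the set of these parameters $a$ by $\mathcal U$.

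**Proposition 3.2** *Let $C$ carry a coding family of level $\theta$. Let $(\Omega,\mathbb P)$ be a probability space, and let $x_n:\mathcal P\times\Omega\to E$ be maps such that $f\circ x_n$ is jointly measurable for every $f\in E^*$.*

(i) *For some $a\in\mathcal U$, with probability at least $1/2$,*
$$\limsup_{n\to\infty}|\ell(x_n(a,\omega)-x_a^*)|\ge\theta. \tag{3.1}$$

(ii) *For some $a\in\mathcal U$, almost surely $x_n(a,\omega)$ does not converge weakly to $x_a^*$.*

*Furthermore, the outputs of any method, applied to $(A,B_a)$, satisfy* (3.1) *for some $a\in\mathcal U$. Given countably many methods, there is a single $a\in\mathcal U$ for which none of them converges weakly to $x_a^*$.*

*Proof* (i) Let $D$ be the measurable set of $(a,\omega)$ such that $\ell(x_n(a,\omega))>0$ for all large $n$, and let $D_a$ be its section at $a$. By Fubini's theorem, $\mathcal B=\{a:\mathbb P(D_a)\ge1/2\}$ is Borel. Take $a$ from Lemma 2.2(i). If $a\in\mathcal B$, then $\ell(x_a^*)=-\theta$, and (3.1) holds on $D_a$. If $a\notin\mathcal B$, then $\ell(x_a^*)=\theta$, and (3.1) holds outside $D_a$.

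(ii) The closed span of $\pi(\mathcal N)$ is separable. Choose functionals $f_m\in E^*$, $m\in\mathbb N$, separating its points, and put $\Lambda x=(f_m(x))_m\in\mathbb R^{\mathbb N}$. The set $\{(a,\alpha):\alpha\in[a]\}$ is closed in $\mathcal P\times\mathcal N$. By (D2),
$$\Gamma=\{(a,\Lambda\pi(\alpha)):\alpha\in[a]\}$$
is Borel.

Now let $D$ be the measurable set of $(a,\omega)$ for which $\Lambda x_n(a,\omega)$ converges coordinatewise to some $v$ with $(a,v)\in\Gamma$. The Borel set $\{a:\mathbb P(D_a)>0\}$ contains only parameters with $[a]\ne\emptyset$. Lemma 2.2(ii) gives $a\in\mathcal U$ with $\mathbb P(D_a)=0$. Weak convergence to $x_a^*$ would imply $\omega\in D_a$, so (ii) follows.

Finally, apply an arbitrary method to $(A,B_a)$. We claim that its first $n$ answers are constant on the members of a countable Borel partition of $\mathcal P$. This is clear for $n=0$. If it holds for $n$, then the next query is fixed on each member. By Lemma 2.1 and (F3), its answer splits that member into countably many Borel sets. This proves the claim.

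Thus the outputs are measurable in $a$, although no regularity of the method was assumed. Apply (i) with $\Omega$ a single point. For a sequence of methods, apply (ii) with the $j$th method chosen with probability $2^{-j}$. □

Our first construction needs the unit sphere to be flat in only one direction.

**Theorem 3.3** *Let $E=Y\oplus\mathbb R$, where $Y$ is an infinite-dimensional Banach space. Suppose that, for some $\delta>0$,*
$$\|(y,t)\|\ge\|y\|,\quad\text{with equality whenever }|t|\le\delta\|y\|. \tag{3.2}$$
*Then $E$ carries a coding family of every level $\theta\in(0,1)$. In particular, the common zero problem is not solvable on $E$.*

*Proof* For a $1$-Lipschitz function $g:Y\to\mathbb R$, define
$$Q^g(y,t)=(y,\delta g(y)). \tag{3.3}$$
By (3.2),
$$\|Q^g(y,t)-Q^g(y',t')\|=\|y-y'\|\le\|(y,t)-(y',t')\|.$$
Since $Q^g$ preserves the first coordinate and depends only on it, $Q^g$ is a sunny nonexpansive retraction.

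Choose $u\in Y$ and $f\in Y^*$ with $\|u\|=\|f\|=f(u)=1$. By Riesz's lemma there are unit vectors $v_n\in\ker f$ with mutual distances at least $1$. Put
$$y_\alpha=\theta\alpha_0u+(1-\theta)\sum_{k\ge1}4^{-k}v_{\alpha_k}.$$
The map $\alpha\mapsto y_\alpha$ is continuous. If $\alpha_0\ne\beta_0$, then $\|y_\alpha-y_\beta\|\ge2\theta$. If $\alpha$ and $\beta$ first differ at $k\ge1$, then
$$\|y_\alpha-y_\beta\|\ge(1-\theta)\Big(4^{-k}-2\sum_{j>k}4^{-j}\Big)=\frac{1-\theta}{3}\,4^{-k}.$$
So the map is injective. Moreover, if $(y_{\alpha^j})_j$ is a Cauchy sequence, each coordinate of $\alpha^j$ is eventually constant. Hence the nonempty sets
$$Z=\{y_\alpha:\alpha\in\mathcal N\},\qquad Z_s=\{y_\alpha:s\not\prec\alpha\}\quad(s\in W)$$
are closed.

Enumerate $W$, and let $\varepsilon_s=2^{-j}$ when $s$ is the $j$th word. With $\sup\emptyset=0$, define
$$g_a(y)=\max\Big\{\operatorname{dist}(y,Z),\ \sup_{s\in a}\varepsilon_s\min\{1,\operatorname{dist}(y,Z_s)\}\Big\}.$$
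This function is $1$-Lipschitz, and its zero set is $\{y_\alpha:\alpha\in[a]\}$.

Fix $y$. Since $\varepsilon_s\to0$, the number $g_a(y)$ depends continuously on $a$, and the supremum is either zero or attained. Thus $g_a(y)$ takes only countably many values as $a$ varies. Conditions (F1)–(F3) now hold with $Q=Q^0$, $Q_a=Q^{g_a}$, $\pi(\alpha)=(y_\alpha,0)$ and $\ell(y,t)=f(y)$. □

**Corollary 3.4** *Let $(H,|\cdot|)$ be an infinite-dimensional Hilbert space and let $\varepsilon>0$. There is a uniformly smooth norm on $H$, of class $C^\infty$ away from $0$, such that $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ and the following holds.*

*For every method and every $\theta\in(0,1)$, there are two Lipschitz $m$-accretive operators on $(H,\|\cdot\|)$ with a unique common zero $x^*$, $\|x^*\|\le1$, such that the outputs do not converge weakly to $x^*$ and*
$$\limsup_{n\to\infty}\|x_n-x^*\|\ge\theta.$$
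*The first operator is a fixed linear operator of rank one.*

*Proof* Write $H=Y\oplus\mathbb R$ orthogonally, and put $\delta=\varepsilon/3$. Let $\psi$ be the convolution of $(|t|-2\delta)_+^2$ with an even $C^\infty$ probability density supported in $[-\delta,\delta]$. Then $\psi$ is smooth, even and convex, it vanishes on $[-\delta,\delta]$, and
$$(|t|-3\delta)_+^2\le\psi(t)\le t^2.$$
Put $\Phi(y,t)=|y|^2+\psi(t)$, and let $\|\cdot\|$ have unit ball $\{\Phi\le1\}$. The properties of $\psi$ give (3.2) and the comparison of the two norms.

On the unit sphere, convexity gives $\Phi'(x)x\ge\Phi(x)-\Phi(0)=1$. By the implicit function theorem the norm is $C^\infty$ away from $0$, and its derivative on the sphere is $\Phi'(x)/(\Phi'(x)x)$. This derivative is Lipschitz on the sphere, so the norm is uniformly smooth.

Now apply Theorem 3.3 and Proposition 3.2. The first operator is $A(y,t)=(0,t)$. □

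The constant output $0$ has error at most $1$ on these problems. In the worst case, therefore, no method has a smaller asymptotic error than one that makes no use of the operators.

The next construction requires no renorming. Any segment in the unit sphere of $X$ suffices, even when $X$ is a plane.

**Theorem 3.5** *Let $X$ be a Banach space which is not strictly convex, let $1\le p<\infty$, and let $0<\theta<1$. Then some weakly compact convex subset of $L^p(0,1;X)$ carries a coding family of level $\theta$. If $p=2$, the whole space carries one as well.*

*Proof* Choose $e,z\in X$ with $z\ne0$ and $\|e+tz\|=1$ for $|t|\le1$. Choose $f\in X^*$ with $\|f\|=f(e)=1$. Then $f(z)=0$, and
$$\|\lambda e+\mu z\|=|\lambda|\qquad\text{whenever }|\mu|\le|\lambda|. \tag{3.4}$$

*Step 1. A convex set of scalar functions.* Partition $(0,1)$, up to a null set, into intervals $I_k$ ($k\ge0$) and $L_s$ ($s\in W$) of positive length, with $|I_0|=\theta$. For $k\ge1$, let $(r_{k,n})_{n\in\mathbb N}$ be the Rademacher functions on $I_k$, extended by zero. Let $K$ consist of the functions
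$$y=(c_{0,1}-c_{0,-1})1_{I_0}+\sum_{k\ge1}\sum_{n\in\mathbb N}c_{k,n}r_{k,n}+\sum_{s\in W}b_s1_{L_s}$$
whose coefficients are nonnegative and satisfy:

- **(a)** $c_{0,1}+c_{0,-1}=1$, and $\sum_nc_{k,n}\le1$ for each $k\ge1$;
- **(b)** the sum of the $b_s$ over the words of any one length is at most $1$, and $b_s\le b_{s'}$ whenever $s'$ is an initial segment of $s$;
- **(c)** $b_s\ge\sum_{k=0}^mc_{k,s_k}-m$ for $s=(s_0,\dots,s_m)$.

The set $K$ is convex, and $|y|\le1$ for $y\in K$. A sequence in $K$ that converges in $L^p$ therefore converges in $L^2$. Its limit has an expansion in the same orthogonal system, the coefficients converge, and (a)–(c) pass to the limit. So $K$ is closed.

For $\alpha\in\mathcal N$, define $y_\alpha\in K$ by setting $c_{k,\alpha_k}=1$ for all $k\ge0$, $b_s=1$ for $s\prec\alpha$, and all other coefficients equal to zero. The map $\alpha\mapsto y_\alpha$ is injective, and it is continuous by bounded convergence. We claim that
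$$\Big\{y\in K:|y|=1\text{ a.e. on }\bigcup_{k\ge0}I_k\Big\}=\{y_\alpha:\alpha\in\mathcal N\}. \tag{3.5}$$
The inclusion from right to left is clear. If $y$ belongs to the left side, then one of $c_{0,\pm1}$ equals $1$. For $k\ge1$, orthogonality gives $\sum_nc_{k,n}^2=1$. By (a), exactly one $c_{k,n}$ equals $1$ and the others vanish. These choices define $\alpha$. By (c), $b_s\ge1$ for $s\prec\alpha$, and then (b) gives $y=y_\alpha$.

*Step 2. The forbidden words.* For $y\in K$ and $a\in\mathcal P$, define
$$G_ay=\begin{cases}1-|y|&\text{on }\bigcup_{k\ge0}I_k,\\ (y-\tfrac12)_+&\text{on }L_s,\text{ if }s\text{ or an initial segment of }s\text{ lies in }a,\\ 0&\text{on the other }L_s.\end{cases}$$
Then $0\le G_ay\le1$, and
$$|G_ay-G_ay'|\le|y-y'|\quad\text{a.e.} \tag{3.6}$$
By (3.5), $G_ay=0$ if and only if $y=y_\alpha$ for some $\alpha\in[a]$.

Fix $y\in K$. On each interval of the partition, $G_ay$ depends on finitely many coordinates of $a$. Hence $a\mapsto G_ay$ is continuous into $L^p$. By (b), the words with $b_s>1/2$ form a chain that is closed under taking initial segments. The function $G_ay$ is determined by the shortest word of this chain that lies in $a$, or by the absence of such a word. So it takes only countably many values.

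*Step 3. The retractions.* The set
$$C=\{ye+wz:y\in K,\ w\in L^p(0,1),\ 0\le w\le1\}$$
is convex. It is weakly compact, because order intervals of $L^p$ are weakly compact. For $x\in C$, put $y=f\circ x\in K$ and define
$$Qx=ye,\qquad Q_ax=ye+(G_ay)z. \tag{3.7}$$
By (3.4) and (3.6),
$$\|Q_ax-Q_ax'\|=\|y-y'\|_p\le\|x-x'\|,$$
and the same holds for $Q$. Both mappings preserve $f\circ x$ and depend only on it. They are therefore sunny nonexpansive retractions. By Steps 1 and 2, conditions (F1)–(F3) hold with
$$\pi(\alpha)=y_\alpha e,\qquad \ell(x)=\int_{I_0}f(x(t))\,dt.$$

Finally, let $p=2$, and let $P_K$ be the metric projection of $L^2(0,1)$ onto $K$. For arbitrary $x\in L^2(0,1;X)$, use (3.7) with $y=P_K(f\circ x)$. Since $P_K$ is nonexpansive, the extended mappings are nonexpansive retractions with the same ranges as before, and (F3) still holds. They are sunny, because
$$f\circ\big(Q_ax+t(x-Q_ax)\big)=y+t(f\circ x-y)$$
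has projection $y$ for every $t\ge0$, and likewise for $Q$. □

**Remark 3.6** For a coding family, $J_r^{B_a}x$ is jointly continuous in $(a,r,x)$. In a separable space, Proposition 3.2 therefore also covers schemes built from Borel operations, random inputs, countably many resolvent evaluations per step, and limits. This includes implicit steps defined as limits of inner iterations. The proof for arbitrary methods is unchanged if the values $Ax$ and $B_ax$ may also be queried.

We turn to the positive results. A *type* on $C$ is a function
$$\tau(y)=\lim_{n\to\infty}\|y-q_n\|,$$
where $(q_n)$ is a bounded sequence in $C$ and the limit exists for every $y\in C$. If $C$ is separable, every bounded sequence in $C$ has a subsequence defining a type, by a diagonal argument. The *asymptotic center* $Z(\tau)$ is the set of minimizers of $\tau$ on $C$. Consider the following condition.

**(Ch)** For every type $\tau$ on $C$, each point of $C$ has exactly one nearest point in $Z(\tau)$.

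**Theorem 3.7** *If $C$ is separable and satisfies* (Ch), *then the common zero problem is solvable on $C$.*

*Proof* Fix a dense sequence $(d_m)$ in $C$, and put $T_i=J^{A_i}$. Define
$$H_n=\{q\in C:\|T_id_m-q\|\le\|d_m-q\|\text{ for all }i\le N,\ m\le n\},$$
and let $\rho_n(x)=\operatorname{dist}(x,H_n)$. The set $H_n$, which need not be convex, is determined by $nN$ queries. Since $S\subset H_{n+1}\subset H_n$, the functions $\rho_n$ increase to a function $\rho\le\operatorname{dist}(\cdot,S)$. We first prove that
$$\text{for each }x\in C\text{ there is }z\in S\text{ with }\|x-z\|\le2\rho(x). \tag{3.8}$$

Choose $q_n\in H_n$ with $\|x-q_n\|\to\rho(x)$, and pass to a subsequence defining a type $\tau$. Then $\tau(x)=\rho(x)$, and $\tau(T_id_m)\le\tau(d_m)$ for all $i$ and $m$. By continuity, $\tau\circ T_i\le\tau$ on $C$. Thus each $T_i$ maps $Z(\tau)$ into itself.

Take any $w\in S$, and let $z$ be its nearest point in $Z(\tau)$. Since $\|T_iz-w\|\le\|z-w\|$, uniqueness gives $T_iz=z$ for every $i$. Moreover,
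$$\|x-z\|\le\tau(x)+\tau(z)\le2\rho(x).$$
This proves (3.8).

The method is as follows. At stage $n$, let $y_{n,0}$ be the first $d_m$ with $\rho_n(d_m)\le1$. For $0\le k<n$, let $y_{n,k+1}$ be the first $d_m$ such that
$$\rho_n(d_m)\le2^{-k-1},\qquad\|d_m-y_{n,k}\|\le3\cdot2^{-k}. \tag{3.9}$$
Such a point exists: some $q\in H_n$ is within $2\cdot2^{-k}$ of $y_{n,k}$, and any $d_m$ within $2^{-k-1}$ of $q$ will do. The output is $x_n=y_{n,n}$.

To prove convergence, define $y_0,y_1,\dots$ by the same rule, with $\rho$ in place of $\rho_n$. These points exist by the same argument, now with $q\in S$ supplied by (3.8). They converge to some $x^*$ with $\|y_k-x^*\|\le6\cdot2^{-k}$. Since $\operatorname{dist}(y_k,S)\le2\cdot2^{-k}$ and $S$ is closed, $x^*\in S$.

We show by induction on $k$ that $y_{n,k}=y_k$ for all large $n$. Suppose the choices at earlier levels have stabilized. The candidate $y_k$ passes the test at level $k$, because $\rho_n\le\rho$. Each of the finitely many earlier candidates either violates the distance condition or has $\rho>2^{-k}$. It therefore fails the test for all large $n$. This proves the assertion.

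By (3.9), $\|x_n-y_{n,k}\|\le6\cdot2^{-k}$ for $n\ge k$. Hence
$$\limsup_{n\to\infty}\|x_n-x^*\|\le12\cdot2^{-k}$$
for every $k$, and $x_n\to x^*$. □

A set $D\subset L^1(\mu)$ is *decomposable* if $1_Mx+1_{M^c}y\in D$ for all $x,y\in D$ and all measurable $M$. The whole space, its positive cone and its order intervals are examples.

**Proposition 3.8** *A nonempty closed convex set $C\subset E$ satisfies* (Ch) *in each of the following cases:*

(i) *$E$ is reflexive and strictly convex;*

(ii) *$E$ is reflexive and has Opial's property;*

(iii) *$E=L^1(\mu)$ and $C$ is decomposable.*

*Proof* Every type is nonnegative, continuous, convex and coercive.

In case (i), $Z(\tau)$ is therefore nonempty, closed and convex. Nearest points in such a set exist by reflexivity and are unique by strict convexity.

In case (ii), a subsequence of the sequence defining $\tau$ converges weakly to some $z\in C$. Opial's property gives $Z(\tau)=\{z\}$.

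In case (iii), every type satisfies
$$\tau(1_Mx+1_{M^c}y)+\tau(1_My+1_{M^c}x)=\tau(x)+\tau(y), \tag{3.10}$$
because each function $\|\cdot-q\|_1$ does. Let $D\subset C$ be nonempty, closed, convex and decomposable. We claim that the set of minimizers of $\tau$ on $D$ has the same four properties. It is clearly closed and convex, and it is decomposable by (3.10).

To see that it is nonempty, put $\eta=\tau-\inf_D\tau$. Taking $M=\{x\ge y\}$ in (3.10) gives $\eta(x\vee y)\le\eta(x)+\eta(y)$ on $D$. Choose $y_k\in D$ with $\eta(y_k)\le2^{-k}$. Then
$$\eta(y_k\vee\dots\vee y_l)\le2^{1-k}\qquad(l\ge k).$$
By coercivity and monotone convergence, $u_k=\sup_{l\ge k}y_l$ lies in $D$ and satisfies $\eta(u_k)\le2^{1-k}$. The sequence $(u_k)$ is decreasing and norm bounded, so it converges in norm to a minimizer. This proves the claim.

Apply the claim first to $\tau$ on $C$, and then to the type $\|\cdot-w\|_1$ on $Z(\tau)$, where $w\in C$. It follows that $w$ has a nearest point in $Z(\tau)$.

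Let $z$ and $z'$ be two nearest points. Choosing at each point the value nearer to $w$ gives another element of $Z(\tau)$. Minimality therefore forces $|z-w|=|z'-w|$ a.e. Wherever $z\ne z'$, the midpoint $(z+z')/2$ then equals $w$. This midpoint lies in $Z(\tau)$ and is strictly nearer to $w$ unless $z=z'$. □

Combining the two directions gives an exact criterion.

**Theorem 3.9** *Let $X$ be a separable reflexive Banach space, and let $1<p<\infty$. The following are equivalent.*

(i) *$X$ is strictly convex.*

(ii) *The common zero problem is solvable on every nonempty closed convex subset of $L^p(0,1;X)$.*

(iii) *On every such subset, some method converges weakly to the common zero of each admissible pair whose common zero is unique.*

(iv) *The common zero problem for $m$-accretive operators is solvable on $L^2(0,1;X)$.*

*Proof* If (i) holds, then $L^p(0,1;X)$ and $L^2(0,1;X)$ are separable, reflexive and strictly convex (see [20]). Theorem 3.7 and Proposition 3.8(i) give (ii) and (iv). Clearly (ii) implies (iii). If (i) fails, Theorem 3.5 and Proposition 3.2 show that both (iii) and (iv) fail. □

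**Corollary 3.10**

(i) *The common zero problem is solvable on every nonempty closed convex subset of a separable reflexive space with Opial's property.*

(ii) *It is solvable for $m$-accretive operators on every separable $L^1(\mu)$. However, it is not solvable on a certain weakly compact convex subset of $L^1(0,1)$.*

(iii) *It is solvable on a Banach space under every equivalent norm if and only if the space is finite-dimensional.*

*Proof* The positive assertions follow from Theorem 3.7 and Proposition 3.8. For the negative part of (ii), note that $L^1(0,1)$ is isometric to $L^1(0,1;\ell_1^2)$, and apply Theorem 3.5. For that of (iii), write an infinite-dimensional space as $Y\oplus\mathbb R$, give it the norm $\max\{\|y\|,|t|\}$, and apply Theorem 3.3. □

**Remark 3.11** If $X$ is a plane which is not strictly convex, the problem is solvable on $\ell_2(X)$ but not on $L^2(0,1;X)$. We do not claim that (Ch) is necessary in general. We also leave open the case of the whole space $L^p(0,1;X)$, with $1<p<\infty$ and $p\ne2$, for such a plane $X$.

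## 4 Applications

We first apply the results to common fixed points. Here a method queries the values of the mappings instead of resolvents.

**Theorem 4.1**

(i) *Let $C$ be separable and satisfy* (Ch). *For each $N$, there is a method that converges strongly to a common fixed point of any $N$ nonexpansive self-mappings of $C$ that have one.*

(ii) *Let $E$ be the space of Corollary* 3.4, *or $L^2(0,1;X)$ with $X$ not strictly convex. Given countably many methods, there are two sunny nonexpansive retractions of $E$ with exactly one common fixed point, to which none of the methods converges weakly.*

*Proof* The proof of Theorem 3.7 uses only that the $T_i$ are nonexpansive self-mappings of $C$ with a common fixed point. This gives (i). By Lemma 2.1, $Q=2J^A-I$ and $Q_a=2J^{B_a}-I$, so a query to a retraction amounts to a resolvent query. Thus (ii) follows from Proposition 3.2. □

Theorem 3.7 gives no bound on the number of queries. In Euclidean space, iterating the average of two resolvents from $0$ finds a point with both residuals below $\eta$ in $O(\eta^{-2})$ queries, independently of the dimension, if a common zero lies in the unit ball. A standard resisting-oracle argument [21] shows that an arbitrarily small change of norm destroys this bound.

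**Theorem 4.2** *Let $0<\delta\le1/3$ and $\eta>0$. Give $\mathbb R^d\oplus\mathbb R$ the norm constructed in the proof of Corollary* 3.4. *Suppose that the $n$th output of a method satisfies*
$$\max_{i=1,2}\|x_n-J^{A_i}x_n\|<\eta$$
*for every pair of $m$-accretive operators with a common zero in the unit ball. Then*
$$n+1\ge\Big(\frac{\delta}{8\eta}\Big)^d.$$

*Proof* Put $\rho=8\eta/\delta$, and suppose that $(n+1)\rho^d<1$. In the notation (3.3), run the method on $A_1=I-Q^0$ and $A_2=I-Q^g$ with $g\equiv\rho$. By comparing volumes, we find $w\in\mathbb R^d$ with $|w|\le1$ at distance at least $\rho$ from the $\mathbb R^d$-components of the $n$ query points and of $x_n$.

Replace $g$ by $g(y)=\min\{\rho,|y-w|\}$. By Lemma 2.1 the answers are unchanged, and hence so is $x_n$. The new pair has the common zero $(w,0)$ in the unit ball. Since $\|(0,1)\|\ge1/2$,
$$\max_{i=1,2}\|x_n-J^{A_i}x_n\|\ge\frac14\|Q^0x_n-Q^gx_n\|\ge\frac{\delta\rho}{8}=\eta.$$
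This contradicts the hypothesis. □
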